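\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Many or an Unknown Number of Crashes]{Worst-Case Optimal Investment\\ with Many or an Unknown Number of Crashes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the worst-case portfolio problem of Korn and Wilmott when the number of crashes is large or unknown. The investor has logarithmic utility, trades one risky asset without short sales, and must always be able to cover one more crash. For arbitrary integrable market coefficients adapted to a Brownian filtration, we show that the Merton strategy, with its utility crash exposure capped by a suitable local martingale, has a num\'eraire property for worst-case certainty equivalents. This strategy never reacts to a crash. It is exactly optimal if the bound on the number of crashes is an independent Poisson variable hidden from the investor. For a known bound $n$ it is optimal up to the sharp wealth factor $n!\,e^n/n^n$. We then consider a class of ergodic factor models containing those of Heston, Bates and Kim--Omberg, with about $\alpha T$ crashes on $[0,T]$. For all but countably many rates $\alpha$ at which investing is worthwhile, we determine both the value and the price of not knowing the number of crashes up to $o(\log T)$.
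\end{abstract}

\maketitle

\section{Introduction}

Merton's portfolio problem leaves no room for a sudden collapse of prices whose odds cannot be estimated. Crash scenarios, which go back to Hua and Wilmott \cite{HW}, fill this gap. The stock may lose a given fraction of its value at times about which nothing probabilistic is assumed, and a strategy is judged by its worst scenario.

Korn and Wilmott \cite{KW} solved the resulting problem for logarithmic utility and constant coefficients. Korn and Menkens \cite{KM} and Korn and Steffensen \cite{KS} treat a given number of crashes by recursive systems of differential equations, and Seifried \cite{Sei} developed a martingale approach. Our starting point is the work of Desmettre, Merkel, Mickel and Steinicke \cite{DMMS}, who admit stochastic volatility and a stochastic excess return. For one crash and logarithmic utility they describe the indifference strategy by a backward SDE for its utility crash exposure. They prove that this strategy is optimal provided that it stays below the Merton strategy. The proviso fails in their simulations of the Heston model with constant excess return, and it is not guaranteed in the Kim--Omberg model.

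All these solutions need the investor to know how many crashes can still come. Belak, Christensen and Menkens \cite{BCM} allow a random number, but each crash is preceded by a warning. The paper \cite{DKRS} treats an unknown crash height, also in the limit of infinitely many crashes. We know of no solution for an investor who is simply not told the number of crashes, and of no long-run analysis under stochastic volatility or a stochastic excess return.

We address both questions in the market of \cite{DMMS}. Thus utility is logarithmic, there is one risky asset, short sales are excluded, and the coefficients are integrable and adapted to the Brownian filtration. The position must at all times leave wealth non-negative after a further crash. Let $J_n(\pi)$ be the worst-case expected utility of a strategy $\pi$ against at most $n$ crashes, and let $V_n=\sup_\pi J_n(\pi)$. Our results are as follows.

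\begin{itemize}
\item For every $m>0$ there is a local martingale such that the Merton strategy, with its utility crash exposure capped by this process, is a strategy $\pi^*$ with
\[
\sum_{n\ge0}e^{-m}\frac{m^n}{n!}\,e^{J_n(\pi)-J_n(\pi^*)}\le1\qquad\text{for every strategy }\pi
\]
(Theorem \ref{thm:num}). No Markov property, exponential moment or comparison with the Merton strategy is required.
\item Hence $\pi^*$ solves the worst-case problem exactly when the bound on the number of crashes is an independent Poisson variable hidden from the investor. For $m=n$ it is within $\log(n!\,e^n/n^n)$ of $V_n$, although it ignores all crashes. This constant is sharp for every $n$ (Corollary \ref{cor:num}).
\item In the ergodic factor models of Section \ref{sec:markov}, let $n/T\to\alpha$, where $\alpha>0$ lies below the rate at which investing stops and outside a countable set. Then
\[
V_n=T\,v(n/T)+\frac{\Sigma^2+\alpha}{2\gamma}\log T+o(\log T),
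\]
with explicit $v$, $\gamma$ and $\Sigma^2$. The growth rate $v$ is attained by a constant leverage cap on the Merton strategy. If $n$ is known only up to an error $o(T)$ of size $T^{\beta+o(1)}$, then the best correction that can be guaranteed has $(1-2\beta)\alpha$ in place of $\alpha$ (Theorem \ref{thm:main}).
\item In these models a single strategy, chosen without knowledge of $n$, loses at most $(\alpha/\gamma+o(1))\log T$ at all such rates simultaneously, and $\alpha/\gamma<1$ cannot be improved (Corollary \ref{cor:regret}). In the two examples left open in \cite{DMMS}, the minimax regret over all $n$ is $(1+o(1))\log T$.
\end{itemize}
For a fixed and known $n$ we bound the value and do not exhibit an exact optimizer.

Our arguments borrow from three other strands of literature. The first inequality is modelled on the num\'eraire property of the growth optimal portfolio \cite{BC,Long}, and martingale multipliers are familiar from optimal stopping \cite{Rog}. Second, the market's problem of placing $n$ crashes is formally the dynamic pricing problem of Gallego and van Ryzin \cite{GvR}, with the crash exposure as the price. Gaps of order $\log T$ are known for that problem and its relatives \cite{Jas,WW,Bray}. We use the re-solving technique of this literature, and the closed form for exponential demand from \cite{GvR}. Third, for an unknown number of crashes we use Cover's mixtures \cite{Cov}, a variant of the follow-the-approximate-leader rule of \cite{HAK}, and a Bayesian lower bound in the spirit of \cite{CB}.

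The paper proceeds as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:num} constructs the martingale cap and proves its num\'eraire property. Section \ref{sec:markov} contains the long-run results and the examples. The estimates behind that section are carried out in Appendices \ref{app:erg}, \ref{app:low} and \ref{app:up}.

\section{Financial Market Model and Worst-Case Optimization Problem}\label{sec:model}

We work with a multidimensional Brownian motion $\bar W$ and an independent Poisson random measure $\nu$. Its L\'evy measure $\vartheta$ is carried by $[0,l_{\max}]$, satisfies $\int l\,\vartheta(dl)<\infty$, and may be zero. Let $(\F_t)$ be the augmented filtration of $(\bar W,\nu)$ and $(\F^{\bar W}_t)$ that of $\bar W$. Let $W$ be the scalar product of $\bar W$ with a fixed unit vector. Between crashes the discounted stock price follows
\[
dS_t=S_{t-}\Big[\lambda_t\,dt+\sigma_t\,dW_t-\int l\,\nu(dt,dl)\Big].
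\]
Our standing assumption is
\begin{equation}\tag{A}\label{A}
\lambda,\sigma\text{ are }(\F^{\bar W}_t)\text{-predictable and }\ \E\int_0^T(|\lambda_t|+\sigma_t^2)\,dt<\infty .
\end{equation}
A crash multiplies the price by $1-\ell$, where $\ell\in(l_{\max},1)$ is fixed.

\begin{Def}
A \emph{crash scenario} is an $(\F_t)$-adapted counting process $N$ with $N_0=0$ and unit jumps at times $\tau_1<\tau_2<\dots$. The scenarios with $N_T\le n$ form the set $\Theta_n$.

A \emph{strategy} $\pi$ is a sequence of maps $\pi^j(t,\omega;t_1,\dots,t_j)\in[0,1/\ell]$, $j\ge0$, measurable for the product of the predictable and Borel $\sigma$-algebras. In the scenario $N$, the fraction of wealth in the stock is $\pi_t=\pi^j(t;\tau_1,\dots,\tau_j)$ with $j=N_{t-}$. A strategy is \emph{blind} if $\pi^j=\pi^0$ for all $j$.
\end{Def}

Wealth $X$ starts at $1$ and is multiplied by $1-\ell\pi_\tau$ at each crash time $\tau$. As in \cite{DMMS}, we introduce the growth rate and the utility crash exposure,
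\[
\Phi_t(\pi)=\lambda_t\pi-\tfrac12\sigma_t^2\pi^2+\int\log(1-\pi l)\,\vartheta(dl),\qquad \Upsilon(\pi)=-\log(1-\ell\pi)\in[0,\infty].
\]
By It\^o's formula and \eqref{A} we have $\E\log X_T=\E R^\pi_T$, where
\[
R^\pi_t=\int_0^t\Phi_s(\pi_s)\,ds-\int_0^t\Upsilon(\pi_s)\,dN_s .
\]
We set
\[
J_n(\pi)=\inf_{N\in\Theta_n}\E R_T^\pi,\qquad V_n=\sup_\pi J_n(\pi),\qquad V_n^{\rm bl}=\sup_{\pi\text{ blind}}J_n(\pi).
\]
The number $e^{J_n(\pi)}$ is the worst-case certainty equivalent of $\pi$.

\begin{Rem}
In \cite{DMMS} the bound $\pi\le1/\ell$ is lifted after the last crash. With that convention the value for $n\ge1$ crashes lies between $V_n$ and $V_{n-1}$, because the market may leave one crash unused. The expansion \eqref{eq:known} below therefore holds for both conventions.
\end{Rem}

\paragraph{\textit{Caps.}}
The Merton strategy $\pi_t^M$ is the smallest maximizer of $\Phi_t$ on $[0,1/\ell]$. An exposure $y\ge0$ corresponds to the position $c(y)=(1-e^{-y})/\ell$. For $y,a\ge0$ put
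\begin{gather*}
G_t(y)=\Phi_t\big(\pi^M_t\wedge c(y)\big),\qquad \eta_t(y)=G_t'(y)=\ell^{-1}e^{-y}\,\Phi_t'(c(y))^+,\\
G_t^*(a)=\sup_{y\ge0}\{G_t(y)-ay\}.
\end{gather*}
The function $G_t$ is non-decreasing and concave. All three functions take values in $[0,\lambda_t^+/\ell]$, and $G_t^*(\eta_t(y))=G_t(y)-y\eta_t(y)$.

A \emph{cap} is a $[0,\infty)$-valued process $y$ with the measurability of a strategy. The strategy $\pi=\pi^M\wedge c(y)$ satisfies
\begin{equation}\label{eq:cap}
R_T^\pi\ge\hat R_T(y),\qquad\text{where }\ \hat R_t(y)=\int_0^tG_s(y_s)\,ds-\int_0^ty_s\,dN_s .
\end{equation}

\paragraph{\textit{Randomized scenarios.}}
Let $\Pi$ be a unit-rate Poisson process on a product extension, independent of $\F_T$. Suppose that a rate $\Lambda_t\in[0,\eta_t(0)]$ is specified as a function of the market history and the crash times up to $t$. Proceeding from one crash to the next, we define
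\begin{equation}\label{eq:cox}
A_t=\int_0^t\Lambda_s\,ds,\qquad N_t=\Pi(A_t).
\end{equation}
For each fixed path of $\Pi$, the process $N$ is a crash scenario. Given $\F_T$, it is a counting process with compensator $A$, see \cite{Bre}. Since $\Phi_t(\pi)\le G_t(\Upsilon(\pi))$, every strategy satisfies
\begin{equation}\label{eq:rand}
\E R^\pi_T=\E\int_0^T\big(\Phi_t(\pi_t)-\Lambda_t\Upsilon(\pi_t)\big)dt\le\E\int_0^TG^*_t(\Lambda_t)\,dt .
\end{equation}

\section{Martingale Caps and Their Optimality}\label{sec:num}

Only \eqref{A} is assumed in this section.

\subsection{The Optimal Cap}
Let $\mathcal Y$ be the set of non-negative $(\F_t^{\bar W})$-local martingales on $[0,T]$. Its elements are continuous $(\F_t)$-supermartingales. For $m>0$ define
\begin{equation}\label{eq:V}
\V(m)=\sup_{Y\in\mathcal Y}\Big\{\E\int_0^TG_t(Y_t)\,dt-mY_0\Big\}.
\end{equation}
Let $\mathcal K$ be the set of $(\F_t^{\bar W})$-predictable $\Lambda$ with $0\le\Lambda_t\le\eta_t(0)$. Let $\mathcal K_m$ be the subset on which $\int_0^T\Lambda_t\,dt\le m$ a.s.

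\begin{Prop}\label{prop:dual}
The supremum in \eqref{eq:V} is attained, and
\begin{equation}\label{eq:dual}
\V(m)=\min_{\Lambda\in\mathcal K_m}\E\int_0^TG_t^*(\Lambda_t)\,dt .
\end{equation}
A process $Y\in\mathcal Y$ is a maximizer if and only if
\begin{equation}\label{eq:budget}
\int_0^T\eta_t(Y_t)\,dt\le m\ \text{ a.s.}\qquad\text{and}\qquad\E\int_0^TY_t\,\eta_t(Y_t)\,dt=mY_0 .
\end{equation}
\end{Prop}

\begin{proof}
Take $Y\in\mathcal Y$ and $\Lambda\in\mathcal K_m$, and let $\tau(u)$ be the first time at which $\int_0^t\Lambda_s\,ds$ reaches $u$. Optional stopping gives
\[
\E\int_0^TY_t\Lambda_t\,dt=\int_0^m\E\big[Y_{\tau(u)}1_{\{\tau(u)\le T\}}\big]du\le mY_0 .
\]
Therefore
\begin{equation}\label{eq:weak}
\E\!\int_0^T\!G_t(Y_t)\,dt-mY_0\le\E\!\int_0^T\!\big(G_t(Y_t)-Y_t\Lambda_t\big)dt\le\E\!\int_0^T\!G_t^*(\Lambda_t)\,dt .
\end{equation}
For $\Lambda\in\mathcal K$ and bounded $\F_T^{\bar W}$-measurable $\xi\ge0$ consider
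\[
\mathcal L(\Lambda,\xi)=\E\int_0^TG^*_t(\Lambda_t)\,dt+\E\Big[\xi\Big(\int_0^T\Lambda_t\,dt-m\Big)\Big].
\]
The set $\mathcal K$ is convex and weakly compact in $L^1(dt\otimes d\PP)$. The function $\mathcal L$ is affine in $\xi$. In $\Lambda$ it is convex and, by Fatou's lemma, lower semicontinuous, hence weakly lower semicontinuous. The minimax theorem \cite{Sion} gives $\min_\Lambda\sup_\xi\mathcal L=\sup_\xi\min_\Lambda\mathcal L$. The left side is the minimum in \eqref{eq:dual}. With $Y_t=\E[\xi|\F_t^{\bar W}]$, the inner minimum on the right is attained at $\Lambda=\eta(Y)$ and equals $\E\int_0^TG_t(Y_t)\,dt-mY_0$. Together with \eqref{eq:weak}, this proves \eqref{eq:dual}.

Let $(Y^j)$ be a maximizing sequence in \eqref{eq:V}. The numbers $Y_0^j$ are bounded, so $(Y^j)$ is bounded in $L^1(dt\otimes d\PP)$. By Koml\'os' theorem and concavity we may assume that $Y_0^j$ converges and that $Y^j$ converges $dt\otimes d\PP$-a.e. The pointwise lower limit $\underline Y$ is predictable. By Fatou's lemma, $\E[\underline Y_\tau|\F^{\bar W}_\varrho]\le\underline Y_\varrho$ for all $(\F_t^{\bar W})$-stopping times $\varrho\le\tau\le T$. The Mertens decomposition \cite[Appendix I]{DM} writes such a strong supermartingale as a local martingale $Y$ minus a non-decreasing process starting at zero. Then $Y\ge\underline Y$ and $Y_0=\underline Y_0$. Since $G_t$ is non-decreasing, dominated convergence shows that $Y$ is a maximizer.

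For a maximizer $Y$ and a minimizer $\Lambda$, both inequalities in \eqref{eq:weak} are equalities. The second says that $Y_t$ maximizes $G_t(y)-\Lambda_ty$ a.e. As $\Lambda_t\le\eta_t(0)$, this forces $\Lambda_t=\eta_t(Y_t)$ a.e. The first equality then gives \eqref{eq:budget}. Conversely, \eqref{eq:budget} yields equality in \eqref{eq:weak} for $\Lambda=\eta(Y)$.
\end{proof}

For deterministic coefficients, \eqref{eq:budget} is solved by a constant. It is the root of $\int_0^T\eta_t(y)\,dt=m$, or zero if there is no root.

\subsection{The Num\'eraire Property}

\begin{Thm}\label{thm:num}
Assume \eqref{A}, let $m>0$, let $Y$ be a maximizer in \eqref{eq:V}, and put $\pi^*=\pi^M\wedge c(Y)$. Then $J_n(\pi^*)=\V(m)-(n-m)Y_0$ for all $n\ge0$, and every strategy $\pi$ satisfies
\begin{equation}\label{eq:kraft}
\sum_{n\ge0}e^{-m}\frac{m^n}{n!}\,e^{J_n(\pi)-J_n(\pi^*)}\le1 .
\end{equation}
\end{Thm}

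\begin{proof}
Write $j_n=\V(m)-(n-m)Y_0=\E\int_0^TG_t(Y_t)\,dt-nY_0$. For $N\in\Theta_n$, optional stopping at each crash time gives $\E\int_0^TY\,dN\le nY_0$. So $J_n(\pi^*)\ge j_n$ by \eqref{eq:cap}.

Now consider the scenario \eqref{eq:cox} with $\Lambda=\eta(Y)$, and let $\mathbf n=\Pi(m)$. By \eqref{eq:budget} we have $N_T\le\mathbf n$. As $\mathbf n$ depends on $\Pi$ alone, conditioning on $\Pi$ gives
\[
\E[R_T^\pi\mid\mathbf n=n]\ge J_n(\pi).
\]
Given $\mathbf n=n$, the points of $\Pi$ in $[0,m]$ are uniformly distributed and independent of the market. Using \eqref{eq:budget} again, we get
\[
\E\Big[\int_0^TY\,dN\,\Big|\,\mathbf n=n\Big]=\frac nm\,\E\int_0^TY_t\Lambda_t\,dt=nY_0 .
\]
Thus $\E[\hat R_T(Y)\mid\mathbf n=n]=j_n$.

The process $\mathcal E=\exp(R^\pi-\hat R(Y))$ satisfies
\[
d\mathcal E_t=\mathcal E_{t-}\Big[\big(\Phi_t(\pi_t)-G_t(Y_t)\big)dt+\ell e^{Y_t}\big(c(Y_t)-\pi_t\big)dN_t\Big].
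\]
After compensating $N$, its drift is $\mathcal E_{t-}$ times
\[
\Phi_t(\pi_t)-G_t(Y_t)-\Phi_t'(c(Y_t))^+\big(\pi_t-c(Y_t)\big).
\]
This expression is non-positive. Indeed, if $\Phi'_t(c(Y_t))>0$, then $G_t(Y_t)=\Phi_t(c(Y_t))$ and concavity applies. Otherwise $G_t(Y_t)$ is the maximum of $\Phi_t$ on $[0,1/\ell]$. Hence $\mathcal E$ is a non-negative local supermartingale and $\E\mathcal E_T\le1$. Jensen's inequality given $\mathbf n$ yields
\[
\sum_{n\ge0}\PP(\mathbf n=n)\,e^{J_n(\pi)-j_n}\le1 .
\]
The choice $\pi=\pi^*$ shows that $J_n(\pi^*)=j_n$ for all $n$, and \eqref{eq:kraft} follows.
\end{proof}

\begin{Cor}\label{cor:num}
In the situation of Theorem \ref{thm:num} the following hold.
\begin{enumerate}[(i)]
\item The strategy $\pi^*$ maximizes $\sum_ne^{-m}\frac{m^n}{n!}J_n(\pi)$, and the maximum is $\V(m)$. No strategy improves on $\pi^*$ for one $n$ without doing worse for another.
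\item If $m=n\ge1$ is an integer, then $V_n^{\rm bl}=J_n(\pi^*)=\V(n)$ and
\begin{equation}\label{eq:gap}
0\le V_n-V_n^{\rm bl}\le\log\frac{n!\,e^n}{n^n}\le1+\tfrac12\log n .
\end{equation}
\item For every $n\ge1$, the supremum of $V_n-V_n^{\rm bl}$ over all Black--Scholes markets and horizons is $\log(n!\,e^n/n^n)$.
\end{enumerate}
\end{Cor}

The criterion in (i) is the worst-case expected utility when the bound on the number of crashes is an independent Poisson variable, known to the market but not to the investor.

\begin{proof}
Part (i) follows from \eqref{eq:kraft} and Jensen's inequality.

For (ii), let $A_t=\int_0^t\eta_s(Y_s)\,ds$ and $N_t=\lfloor A_t+\xi\rfloor$, with $\xi$ independent and uniform on $[0,1)$. Then $N_T\le n$. For a blind strategy, averaging over $\xi$ turns $\int\Upsilon(\pi)\,dN$ into $\int\Upsilon(\pi)\,dA$. Hence
\[
J_n(\pi)\le\E\int_0^TG_t^*(\eta_t(Y_t))\,dt=\V(n).
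\]
The blind strategy $\pi^*$ attains this bound. Keeping only the $n$-th term of \eqref{eq:kraft} gives \eqref{eq:gap}, whose last step is Stirling's bound.

For (iii), take first $\vartheta=0$, $\sigma=0$, $\lambda=\ell$ and $T>n$. Then $G(y)=1-e^{-y}$ and $\V(n)=T-n-n\log(T/n)$. Let $e_j(s)=\sum_{i=0}^js^i/i!$ and $e_{-1}=0$. With $j$ crashes and time $s$ remaining, choose $1-\ell\pi=e_{j-1}(s)/e_j(s)$. The quantity $R_t^\pi+s-\log e_j(s)$ changes neither between crashes nor at crashes. So $R_T^\pi=T-\log e_n(T)$ on $\Theta_n$, and
\[
V_n-V_n^{\rm bl}\ge n+n\log(T/n)-\log e_n(T)\longrightarrow\log(n!\,e^n/n^n)\qquad(T\to\infty).
\]
A constant volatility $\sigma>0$ changes each $J_n(\pi)$ by at most $\sigma^2T/(2\ell^2)$, which can be made arbitrarily small.
\end{proof}

\subsection{Mixing Strategies}
We shall also need the following form of Cover's device \cite{Cov}.

\begin{Lem}\label{lem:mix}
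Let $\pi^{(i)}$ be finitely many strategies, with weights $p_i>0$ summing to one. There is a strategy $\pi$ with $J_n(\pi)\ge J_n(\pi^{(i)})+\log p_i$ for all $i$ and $n$.
\end{Lem}

\begin{proof}
Put $\mathcal E^i=p_i\exp R^{\pi^{(i)}}$ and $\mathcal E=\sum_i\mathcal E^i$. Let $\pi_t=\sum_i\mathcal E^i_{t-}\pi_t^{(i)}/\mathcal E_{t-}$, with $0/0=0$. A crash multiplies $\mathcal E$ by $1-\ell\pi_t$. Between crashes, $d\mathcal E_t\le\mathcal E_t\Phi_t(\pi_t)\,dt$ by concavity. Hence $R_T^\pi\ge\log\mathcal E_T\ge R_T^{\pi^{(i)}}+\log p_i$.
\end{proof}

\section{The Markovian Case}\label{sec:markov}

Now let $\lambda_t=\lambda(z_t)$ and $\sigma_t=\sigma(z_t)$. The factor $z$ is a strong solution of
\[
dz_t=b(z_t)\,dt+\varsigma(z_t)\,d\bar W_t
\]
with a fixed initial value. We assume that it is a Markov process on a closed set $\mathcal D\subset\mathbb R^d$, with semigroup $(P_t)$ and an invariant law $\mu$. With $q(x)=1+|x|$, we impose the following conditions.
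\begin{enumerate}
\item[(M1)] $\lambda$ and $\sigma^2$ are Lipschitz, $\sigma^2>0$ holds $\mu$-a.e., and $|\varsigma|\le Cq$.
\item[(M2)] For all $p\ge1$ we have $\mu(q^p)<\infty$ and $\sup_tP_tq^p\le C_pq^p$.
\item[(M3)] For some $\kappa>0$ and all Lipschitz $f$ we have $\Lip(P_tf)\le Ce^{-\kappa t}\Lip(f)$.
\end{enumerate}
Then \eqref{A} holds for every horizon. We write $G(x,y)$, $\eta(x,y)$ and so on for the functions of Section \ref{sec:model} in the state $x$. A bar denotes the average over $x$ with respect to $\mu$.

\subsection{The Long-Run Value}
Against $a$ crashes per unit of time, constant caps secure the growth rate
\[
v(a)=\sup_{y\ge0}\{\bar G(y)-ay\}.
\]
The right derivative of $-\eta(x,\cdot)$ is
\[
k(x,y)=\eta(x,y)+\ell^{-2}e^{-2y}\,|\Phi''(x,c(y))|\,1_{\{\pi^M(x)>c(y)\}} .
\]
The function $\bar\eta$ is continuous, tends to zero, and decreases strictly while it is positive. So for $0<a<\bar\eta(0)$ there is a unique $y_a>0$ with $\bar\eta(y_a)=a$, and $v(a)=\bar G(y_a)-ay_a$. For $a\ge\bar\eta(0)$ we have $v(a)=0$.

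\begin{Def}
A rate $\alpha\in(0,\bar\eta(0))$ is \emph{regular} if $\mu(\pi^M=c(y_\alpha))=0$. For such a rate we set
\[
\gamma=\bar k(y_\alpha),\qquad\Sigma^2=2\int_0^\infty\operatorname{Cov}_\mu\big(\eta(z_0,y_\alpha),\eta(z_t,y_\alpha)\big)\,dt,
\]
where the covariance refers to the stationary factor.
\end{Def}

All but countably many rates in $(0,\bar\eta(0))$ are regular, and $\gamma>\alpha$.

\begin{Thm}\label{thm:main}
Assume {\rm(M1)--(M3)}, and let $n_T$ be integers with $n_T/T\to\alpha$, where $\alpha$ is regular. Let $1\le w_T=o(T)$ and $\log w_T/\log T\to\beta\in[0,1]$. Then, as $T\to\infty$,
\begin{equation}\label{eq:window}
\sup_\pi\ \min_{|n-n_T|<w_T}\big\{J_n(\pi)-Tv(n/T)\big\}=\frac{\Sigma^2+(1-2\beta)\alpha}{2\gamma}\log T+o(\log T).
\end{equation}
In particular, taking $w_T=1$,
\begin{equation}\label{eq:known}
V_{n_T}=Tv(n_T/T)+\frac{\Sigma^2+\alpha}{2\gamma}\log T+o(\log T).
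\end{equation}
For blind strategies,
\begin{equation}\label{eq:blind}
V^{\rm bl}_{n_T}=Tv(n_T/T)+\frac{\Sigma^2}{2\gamma}\log T+o(\log T).
\end{equation}
\end{Thm}

The lower bounds are proved in Appendix \ref{app:low} and the upper bounds in Appendix \ref{app:up}. The two terms in \eqref{eq:known} have different sources. The investor earns the term $\Sigma^2$ by raising the cap after good news about the factor. As the cap remains a martingale, the market cannot exploit this by timing its crashes. The term $\alpha$ is earned by raising the cap after each crash, when fewer remain. Once $w_T$ exceeds $\sqrt T$, our strategy reverses this reaction and lowers the cap after a crash, because a crash is then evidence that more are to come.

The next result, also proved in Appendix \ref{app:up}, identifies the near-optimal strategies.

\begin{Cor}\label{cor:turnpike}
In the situation of Theorem \ref{thm:main}, let $c_T=c(y_{n_T/T})$. Then $J_{n_T}(\pi^M\wedge c_T)\ge V_{n_T}-O(\log T)$. Conversely, there are randomized scenarios with at most $n_T$ crashes in which all strategies $\pi^T$ with $J_{n_T}(\pi^T)\ge V_{n_T}-O(\log T)$ satisfy
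\[
\E\int_0^T\sigma_t^2\big(\pi^T_t-\pi_t^M\wedge c_T\big)^2dt=O(\log T).
\]
\end{Cor}

\subsection{An Unknown Number of Crashes}
The \emph{regret} of $\pi$ against $n$ crashes is $V_n-J_n(\pi)$.

\begin{Cor}\label{cor:regret}
Assume {\rm(M1)--(M3)}.
\begin{enumerate}[(i)]
\item There are strategies $\pi^T$, not depending on $n$, whose regret is at most $\log T+O(1)$ uniformly in $n\ge0$, and at most $(\alpha/\gamma+o(1))\log T$ whenever $n/T$ tends to a regular rate $\alpha$.
\item For any strategies $\pi^T$ and any regular $\alpha$, there are $n_T$ with $n_T/T\to\alpha$ against which the regret is at least $(\alpha/\gamma-o(1))\log T$.
\item If $\Phi'(x,1/\ell)>0$ on a set of positive $\mu$-measure, then
\[
\inf_\pi\,\sup_{n\ge0}\,\{V_n-J_n(\pi)\}=(1+o(1))\log T .
\]
\end{enumerate}
\end{Cor}

\begin{proof}
Let $n^*=\lceil(\bar\eta(0)+2)T\rceil$. Use \eqref{eq:rand} with the rate $\eta(z_t,0)$, switched off after $n^*$ crashes. Until then $G^*$ vanishes. By Lemma \ref{lem:erg}(a) and the Poisson tail bound, the switch occurs with probability $O(T^{-2})$. The Cauchy--Schwarz inequality gives $V_{n^*}=O(1)$. Hence the strategy $0$ has bounded regret for $n\ge n^*$.

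We form two lists of strategies. The first contains $0$ and, for each $n<n^*$, a strategy with $J_n\ge V_n-1$. For the second, cover $\{0,\dots,n^*\}$ by $O(\log T)$ windows of radius $w=T/\log T$. For each window choose a strategy within $1$ of the supremum in \eqref{eq:window}. Apply Lemma \ref{lem:mix}, spreading the weight $\frac12$ evenly over each list.

The first list gives the uniform bound in (i). Mixing the second costs only $O(\log\log T)$. The other bound in (i) then follows by subtracting \eqref{eq:window}, with $\beta=1$, from \eqref{eq:known}. The same subtraction proves (ii).

Under the hypothesis of (iii) we have $\alpha\ge e^{-y_\alpha}/C$, while always $\gamma-\alpha\le Ce^{-2y_\alpha}$. Thus $\alpha/\gamma\to1$ as $\alpha\downarrow0$ through regular rates, and (iii) follows from (i) and (ii).
\end{proof}

\subsection{Concrete Examples}
In the Kim--Omberg model, $dz_t=\kappa(\theta-z_t)dt+\tilde\varsigma\,d\hat W_t$, with $\lambda(z)=z$ and constant $\sigma>0$. In the Heston and Bates models, $dz_t=\kappa(\theta-z_t)dt+\tilde\varsigma\sqrt{z_t}\,d\hat W_t$, with $\sigma^2(z)=z$ and affine $\lambda$. Here $\kappa,\theta,\tilde\varsigma>0$, and $\hat W$ is a component of $\bar W$.

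Condition (M1) is clear. Condition (M2) holds because the generator maps $x^{2p}$ to a function bounded by $C_p-\kappa x^{2p}$ for integers $p\ge1$. Condition (M3) follows from $\E|z_t(x)-z_t(x')|=e^{-\kappa t}|x-x'|$, see \cite[Section 6.2]{DMMS} for the square-root case. Our results therefore cover these models for every correlation and without a Feller condition.

For $\vartheta=0$, the optimal leverage cap $c=c(y_\alpha)$ and the constant $\gamma$ are given by
\[
\alpha=\frac{1-\ell c}{\ell}\int(\lambda-\sigma^2c)^+\,d\mu,\qquad\gamma=\alpha+\frac{(1-\ell c)^2}{\ell^2}\int\sigma^2\,1_{\{\lambda>\sigma^2c\}}\,d\mu .
\]
\begin{enumerate}[(a)]
\item In the Kim--Omberg model $\mu$ is Gaussian. In the Heston model with constant $\lambda>0$ it is a Gamma law. In both cases $\lambda/\sigma^2$ has a density and is unbounded above. So every rate in $(0,\bar\eta(0))$ is regular, and Corollary \ref{cor:regret}(iii) applies.
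\item In the Heston model with $\lambda(z)=\pi_0z$, $\pi_0>0$, every such rate is again regular, and
\[
\alpha=\frac{\theta(1-\ell c)(\pi_0-c)}{\ell},\qquad\frac\alpha\gamma=\frac{\ell(\pi_0-c)}{\ell(\pi_0-c)+1-\ell c},\qquad\Sigma^2=\frac{\alpha^2\tilde\varsigma^2}{\kappa^2\theta}.
\]
With $\theta=\sigma^2$ and $\tilde\varsigma=0$, these are the formulas for the Black--Scholes market of \cite{KW}.
\end{enumerate}

\appendix

\section{Ergodic Estimates for Section \ref{sec:markov}}\label{app:erg}

Write $Q_t=q(z_t)$ and $s_t=T-t+1$. By (M2), $Q_t$ is bounded in every $L^p$. For a Lipschitz function $f$ put
\begin{gather*}
I^f_{t,t'}=\int_t^{t'}\big(f(z_r)-\bar f\big)dr,\qquad M_t^f=\E[I^f_{0,T}|\F_t],\\
\Sigma^2(f)=2\int_0^\infty\operatorname{Cov}_\mu\big(f(z_0),f(z_t)\big)dt .
\end{gather*}

\begin{Lem}\label{lem:erg}
Let $0\le t\le t'\le T$, $\Delta=t'-t$ and $p\ge2$. The following hold with constants that do not depend on $T$, and that depend on $f$ only through a bound for $\Lip(f)$.
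\begin{enumerate}[(a)]
\item $|P_tf-\bar f|\le Ce^{-\kappa t}q$ and $|\E[I^f_{t,t'}|\F_t]|\le CQ_t$. Moreover, $\E[|I^f_{t,t'}|^p|\F_t]\le C_pQ_t^p(1+\Delta)^{p/2}$.
\item $|\E[(I^f_{t,t'})^2|\F_t]-\Sigma^2(f)\Delta|\le CQ_t^3(1+\Delta)^{1/2}$ and $\Sigma^2(f)\le C\mu(|f|q)$.
\item $M^f$ is continuous, $d\langle M^f\rangle_t\le CQ_t^2\,dt$, and
\[
\Big|\E\int_t^{t'}\frac{d\langle M^f\rangle_r}{s_r}-\Sigma^2(f)\log\frac{s_t}{s_{t'}}\Big|\le C .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
The first two bounds follow from (M3) and the invariance of $\mu$. Hence $\chi=\int_0^\infty(P_rf-\bar f)\,dr$ is Lipschitz, with $|\chi|\le Cq$ and $\bar\chi=0$. The process $\tilde M_t=I^f_{0,t}+\chi(z_t)$ is a continuous martingale. Up to a continuous term of finite variation, its increments are bounded by a multiple of those of $z$. Summing squared increments along refining partitions gives $d\langle\tilde M\rangle_t\le CQ_t^2\,dt$. The Burkholder--Davis--Gundy inequality and (M2) complete (a).

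Let $g=2(f-\bar f)\chi$. Then $\Sigma^2(f)=\bar g=2\mu(f\chi)$, which gives the last claim in (b). It\^o's formula for the square of the semimartingale $\chi(z_t)$ yields
\[
\Big|\E[(\tilde M_{t'}-\tilde M_t)^2|\F_t]-\int_0^\Delta P_rg(z_t)\,dr\Big|\le CQ_t^2 .
\]
Truncate both factors of $g$ at $\pm e^{\kappa r/2}$. This changes $g$ by at most $Ce^{-\kappa r/2}q^3$, and the result has Lipschitz constant at most $Ce^{\kappa r/2}$. By (M2) and (M3) we get $|P_rg-\bar g|\le Ce^{-\kappa r/2}q^3$. Since $I^f_{t,t'}=\tilde M_{t'}-\tilde M_t-\chi(z_{t'})+\chi(z_t)$, part (b) follows.

Finally, $M_t^f=I^f_{0,t}+\int_0^{T-t}(P_rf-\bar f)(z_t)\,dr$. The last term is Lipschitz in the state and locally Lipschitz in $t$, so $\langle M^f\rangle$ is bounded as before. By (a) and (b),
\[
\E[\langle M^f\rangle_T-\langle M^f\rangle_t]=\E\operatorname{Var}(I^f_{t,T}|\F_t)=\Sigma^2(f)s_t+O(\sqrt{s_t}).
\]
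Integration by parts proves (c).
\end{proof}

As $\Pi$ is independent of the market, (a) and (b) remain valid when we also condition on $\Pi$. The function $f$ may then depend on the conditioning information.

The functions $G(\cdot,y)$ and $\eta(\cdot,y)$ are Lipschitz uniformly in $y$, and $0\le k\le Cq$. By (b), $\Sigma(\cdot)$ is a seminorm and
\begin{equation}\label{eq:sig}
\Sigma^2\big(\eta(\cdot,y)-\eta(\cdot,y')\big)\le C|y-y'|,\qquad\big|\Sigma^2(\eta(\cdot,y))-\Sigma^2\big|\le C|y-y_\alpha|^{1/2}.
\end{equation}

\begin{Lem}\label{lem:env}
Let $\alpha$ be regular and $\delta>0$. There are $\eps_0\in(0,y_\alpha)$ and non-negative Lipschitz functions $k_\pm$ with $|\bar k_\pm-\gamma|\le\delta$ such that $k_-\le k(\cdot,y)\le k_+$ for $|y-y_\alpha|\le\eps_0$.
\end{Lem}

\begin{proof}
By regularity and (M1), $\Phi'(x,c(y_\alpha))\ne0$ for $\mu$-a.e.\ $x$. For these $x$, the function $k$ is continuous at $(x,y_\alpha)$. Take
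\[
k_+(x)=\sup\{k(x',y)-j|x-x'|\},\qquad k_-(x)=\inf\{k(x',y)+j|x-x'|\},
\]
over $x'\in\mathcal D$ and $|y-y_\alpha|\le1/j$. For large $j$ these functions are Lipschitz and lie between $0$ and $Cq$. They converge $\mu$-a.e.\ to $k(\cdot,y_\alpha)$ as $j\to\infty$, so dominated convergence applies.
\end{proof}

\paragraph{\textit{Conventions for Appendices \ref{app:low} and \ref{app:up}.}}
We fix $\delta\in(0,\gamma/3)$, take $k_\pm$ from Lemma \ref{lem:env}, and set $\gamma_\pm=\bar k_\pm\pm\delta$. Inside time integrals, $k_\pm$ stands for $k_\pm(z_t)$. Then we fix a small $\eps>0$ and take $T$ large. Constants $C$ may depend on $\delta$, but not on $\eps$ or $T$. Landau symbols may depend on all fixed parameters, including $\eps$. They are uniform in time, in $n$ within the window, and in the scenario. At the end we let $T\to\infty$, then $\eps\to0$, then $\delta\to0$. We abbreviate
\[
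w=w_T,\qquad a=n_T/T,\qquad y^*=y_a .
\]
For $a',a''$ close to $\alpha$, Lemma \ref{lem:env} gives
\begin{equation}\label{eq:ya}
|a'-a''|/\gamma_+\le|y_{a'}-y_{a''}|\le|a'-a''|/\gamma_- .
\end{equation}

\section{Proofs of the Lower Bounds from Section \ref{sec:markov}}\label{app:low}

Let $3\eps\le\eps_0$. All caps below stay within $3\eps$ of $y_\alpha$. So they are positive and Lemma \ref{lem:env} applies to them. Throughout, $|n-n_T|<w$ and $N\in\Theta_n$ are arbitrary.

Put $\eta_t=\eta(z_t,y^*)$, $M=M^{\eta(\cdot,y^*)}$, $\zeta_t=d\langle M\rangle_t/dt$, $L=M^{k_+}$ and
\[
K_t=\delta s_t+\E\Big[\int_t^Tk_+\,dr\,\Big|\,\F_t\Big],\qquad\text{so that}\qquad dK_t=-(k_++\delta)\,dt+dL_t .
\]
We have $K_t\ge\delta s_t$ and $|K_t-\gamma_+s_t|\le CQ_t$. Hence $|1/K_t-1/(\gamma_+s_t)|\le CQ_t/s_t^2$. Lemma \ref{lem:erg} and \eqref{eq:sig} show that, up to errors $o(\log T)$,
\begin{equation}\label{eq:logs}
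\E\int_t^{t'}\frac{\eta_r}{K_r}\,dr=\frac{\alpha}{\gamma_+}\log\frac{s_t}{s_{t'}},\qquad\E\int_t^{t'}\frac{\zeta_r}{K_r}\,dr=\frac{\Sigma^2}{\gamma_+}\log\frac{s_t}{s_{t'}} .
\end{equation}

Our potential function is
\[
\Psi(\xi,K)=\max_{|u|\le\eps}\{u\xi-\tfrac12Ku^2\}=K\,h(\theta),\qquad\theta=\xi/K .
\]
Here $h'(\theta)=(\theta\wedge\eps)\vee(-\eps)$, $\partial_\xi\Psi=h'$ and $\partial_K\Psi=-\frac12h'^2$. We write
\begin{equation}\label{eq:e}
\Psi(\xi,K)-\Psi(\xi-1,K)=\int_0^1h'(\theta-r/K)\,dr=h'(\theta)-\mathsf e .
\end{equation}
Then $0\le\mathsf e\le1/(2K)$. The upper bound is attained if $|\theta|\le\eps/2$ and $K\ge2/\eps$.

\medskip\noindent\textbf{Step 1: A martingale perturbation.}
Fix $t_1\in[0,T]$. For $t\ge t_1$ let $Z_t=\int_{t_1}^{t\wedge\varrho}dM_r/K_r$, where $\varrho$ is the first time at which the integral reaches $\pm\eps$. Then $\E Z_t^2\le C/s_t$, and so $\PP(\varrho\le t)=O(1/s_t)$. By the Cauchy--Schwarz inequality, $\E[1_{\{\varrho\le t\}}\zeta_t/K_t]=O(s_t^{-3/2})$. Thus \eqref{eq:logs} gives
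\begin{equation}\label{eq:ZM}
\E\langle Z,M\rangle_T\ge\frac{\Sigma^2}{\gamma_+}\log s_{t_1}-o(\log T).
\end{equation}
Let $\hat u$ be $\F_{t_1}$-measurable with $|\hat u|\le\eps$. Apply It\^o's formula to $(K_t-\delta s_t)(\hat u+Z_t)^2$, which vanishes at $T$. We have $K\,d\langle Z\rangle=d\langle Z,M\rangle$ and $|d\langle Z,L\rangle_t|\le CQ_t^2\,dt/s_t$. Therefore
\begin{equation}\label{eq:Zk}
\E\int_{t_1}^Tk_+(\hat u+Z_t)^2dt\le\E\big[(K_{t_1}-\delta s_{t_1})\hat u^2\big]+\E\langle Z,M\rangle_T+C\eps\log T .
\end{equation}

\medskip\noindent\textbf{Step 2: Blind strategies.}
Take $t_1=0$ and $y=y_{n/T}$. The cap $y+Z$ is a positive continuous martingale, so $\E\int(y+Z)\,dN\le ny$. By Taylor's formula and Lemma \ref{lem:erg}(a),
\[
\E\hat R_T(y+Z)\ge Tv(n/T)-C+\E\int_0^TZ_t\,\eta(z_t,y)\,dt-\frac12\E\int_0^Tk_+Z_t^2\,dt .
\]
The first expectation on the right equals $\E\langle Z,M+M^f\rangle_T$, with $f=\eta(\cdot,y)-\eta(\cdot,y^*)$. The Kunita--Watanabe inequality, Lemma \ref{lem:erg}(c) and \eqref{eq:sig} give
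\[
|\E\langle Z,M^f\rangle_T|^2\le\E\!\int_0^T\!s_t\,d\langle Z\rangle_t\cdot\E\!\int_0^T\frac{d\langle M^f\rangle_t}{s_t}\le C\log T\,\big(1+|y-y^*|\log T\big).
\]
This is $o(\log^2T)$. With \eqref{eq:ZM} and \eqref{eq:Zk} we conclude that
\begin{equation}\label{eq:step2}
\E\hat R_T(y_{n/T}+Z)\ge Tv(n/T)+\Big(\frac{\Sigma^2}{2\gamma_+}-C\eps-o(1)\Big)\log T .
\end{equation}
This proves the lower bound in \eqref{eq:blind}.

\medskip\noindent\textbf{Step 3: Wide windows, $w^2>T$.}
Keep $t_1=0$, and let $H_t=T^2/w^2+\int_0^tk_-\,dr$. We use the cap $y^*+Z+u$, where $\xi_0=0$ and
\begin{gather*}
u_t=\Psi(\xi_{t-},H_t)-\Psi(\xi_{t-}-1,H_t),\qquad\tilde\eta_t=\eta(z_t,y^*+Z_t+u_t),\\
d\xi_t=(\tilde\eta_t+k_-u_t)\,dt-dN_t .
\end{gather*}
Between crashes this is a pathwise Lipschitz ODE. It does not involve $n$.

Let $\bar u=y_{n/T}-y^*$. By \eqref{eq:ya}, $|\bar u|\le Cw/T\le\eps$, and so $\bar u^2H_0\le C$. Using $k\ge k_-$, we obtain pathwise
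\begin{align*}
&\hat R_T(y_{n/T}+Z)-\hat R_T(y^*+Z+u)\\
&\qquad\le\int_0^T(\bar u-u_t)(\tilde\eta_t\,dt-dN_t)-\frac12\int_0^Tk_-(\bar u-u_t)^2dt\\
&\qquad=\bar u\xi_T-\frac12\bar u^2(H_T-H_0)-\int_0^Tu_t\,d\xi_t+\frac12\int_0^Tk_-u_t^2\,dt\\
&\qquad\le C+\Psi(\xi_T,H_T)-\int_0^Tu_t\,d\xi_t+\frac12\int_0^Tk_-u_t^2\,dt .
\end{align*}
Regard the last three terms as a function of the running time. It starts at zero and, by the choice of $u$, does not jump at crashes. By \eqref{eq:e} we have $h'=u+\mathsf e$, so its derivative is
\[
\mathsf e(\tilde\eta_t+k_-u_t)+\tfrac12k_-(u_t^2-h'^2)=\mathsf e\,\tilde\eta_t-\tfrac12k_-\mathsf e^2\le\frac{\tilde\eta_t}{2H_t}.
\]
Here $\tilde\eta_t\le\eta(z_t,y_\alpha)+C\eps Q_t$ and $H_t\ge1$. By Lemma \ref{lem:erg}(a), $H_t\ge H_0+\gamma_-t$ outside an event of probability $O((1+t)^{-4})$. Hence
\[
\E\int_0^T\frac{\tilde\eta_t}{2H_t}\,dt\le\frac{\alpha}{2\gamma_-}\log\frac{w^2}T+C\eps\log T+O(1).
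\]
Combining this with \eqref{eq:step2}, the strategy $\pi$ with this cap satisfies
\begin{equation}\label{eq:wide}
J_n(\pi)-Tv(n/T)\ge\frac{\Sigma^2}{2\gamma_+}\log T+\frac{\alpha}{2\gamma_-}\log\frac T{w^2}-(C\eps+o(1))\log T .
\end{equation}

\medskip\noindent\textbf{Step 4: Narrow windows, $w^2\le T$.}
Choose $t_1$ with $s_{t_1}=w^2$. Put $x_t=\int_0^t\eta_r\,dr-N_t$, and now let $\xi=x-M$. Then $\xi_T=n_T-N_T$. Write $\theta_t=\xi_t/K_t$ and $\hat u=-h'(\theta_{t_1})$. We use the cap $y^*+u$, where
\[
u_t=\begin{cases}\Psi(\xi_{t-}-1,K_t)-\Psi(\xi_{t-},K_t),&t\le t_1,\\ \hat u+Z_t,&t>t_1 .\end{cases}
\]
Again this does not involve $n$. By concavity and \eqref{eq:ya}, $T\bar G(y^*)-ny^*\ge Tv(n/T)-Cw^2/T$. Taylor's formula therefore gives
\begin{equation}\label{eq:lin}
\E\hat R_T(y^*+u)\ge Tv(n/T)-C+\E\Big[y^*(n-N_T)+\int_0^Tu\,dx-\frac12\int_0^Tk_+u^2dt\Big].
\end{equation}

On $[0,t_1]$ consider
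\[
F_t=\int_0^tu\,dx-\frac12\int_0^tk_+u^2dr+\Psi(\xi_t,K_t).
\]
We have $F_0\ge0$, and $F$ does not jump at crashes. It\^o's formula applies to $h(\theta_t)$ because $h'$ is Lipschitz, with $h''=1_{(-\eps,\eps)}$. The stochastic integrals in $F$ have bounded integrands. Since $u=\mathsf e-h'$, the drift of $F$ is
\[
\mathsf e\,\eta_t+\frac{k_+}2(h'^2-u_t^2)+\frac\delta2h'^2+\frac{h''}{2K_t}\Big(\zeta_t+2\theta_t\frac{d\langle M,L\rangle_t}{dt}+\theta_t^2\frac{d\langle L\rangle_t}{dt}\Big).
\]
As $|h'^2-u_t^2|\le\eps/K_t$ and $h''|\theta_t|\le\eps$, this is at least
\[
\mathsf e\,\eta_t+\frac{h''\zeta_t}{2K_t}+\frac\delta2h'^2-\frac{C\eps Q_t^2}{s_t}.
\]
Let $g_t=(\eta_t+\zeta_t)/(2K_t)$, and consider the sum of the first three terms. There are three cases.
\begin{itemize}
\item If $|\theta_t|\le\eps/2$ and $K_t\ge2/\eps$, the sum is at least $g_t$.
\item If $|\theta_t|>\eps/2$, it is at least $\delta\eps^2/8\ge g_t-8g_t^2/(\delta\eps^2)$.
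\item If $K_t<2/\eps$, it is at least $0\ge g_t-2g_t/(\eps K_t)$.
\end{itemize}
So the sum is always at least $g_t-O(Q_t^4/s_t^2)$. By \eqref{eq:logs},
\begin{equation}\label{eq:phaseA}
\E F_{t_1}\ge\frac{\alpha+\Sigma^2}{2\gamma_+}\log\frac T{w^2}-(C\eps+o(1))\log T .
\end{equation}

On $(t_1,T]$ the process $u$ is a bounded continuous martingale. Integration by parts gives $\E\int_{t_1}^Tu\,dx=\E[(\hat u+Z_T)(x_T-x_{t_1})]$. Moreover,
\[
x_T-x_{t_1}=(n-N_T)-(n-n_T)-\xi_{t_1}+M_T-M_{t_1}.
\]
Since $(y^*+\hat u+Z_T)(n-N_T)\ge0$, it follows that
\[
\E\Big[y^*(n-N_T)+\int_{t_1}^Tu\,dx\Big]\ge\E\langle Z,M\rangle_T-\E\big[\hat u(n-n_T+\xi_{t_1})\big].
\]
Subtract half of \eqref{eq:Zk}, and use
\[
-\hat u\xi_{t_1}-\tfrac12K_{t_1}\hat u^2=\Psi(\xi_{t_1},K_{t_1}),\qquad\tfrac\delta2w^2\hat u^2-\hat u(n-n_T)\ge-\tfrac1{2\delta}.
\]
This shows that the last expectation in \eqref{eq:lin} is at least
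\[
\E F_{t_1}+\tfrac12\E\langle Z,M\rangle_T-C\eps\log T-C .
\]
By \eqref{eq:ZM} and \eqref{eq:phaseA}, the bound \eqref{eq:wide} holds with $\gamma_+$ in place of $\gamma_-$.

Since $\log(T/w^2)=(1-2\beta+o(1))\log T$, Steps 3 and 4 prove the lower bound in \eqref{eq:window}.\qed

\section{Proofs of the Upper Bounds from Section \ref{sec:markov}}\label{app:up}

Let $\mathcal I=[\alpha-\eps,\alpha+\eps]$ and $\alpha_-=\alpha-2\eps$. We take $\eps<(\alpha\wedge1)/10$ so small that $y_{a'}$ is defined and within $\eps_0$ of $y_\alpha$ for $a'\in\mathcal I$. Write $\tilde\Pi(u)=\Pi(u)-u$.

\medskip\noindent\textbf{Step 1: The scenario.}
The market will run the clock $A$ in \eqref{eq:cox} up to a budget $U$ that depends on $\Pi$ alone. The bound $\mathbf n=\Pi(U)$ on the number of crashes is then independent of the factor. We define a forecast $U(u)$ of the budget by one of two rules, and set $U=U(\infty)$.

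\emph{Rule 1}, with an integer parameter $B\in[0,n_T]$. Let $u^*$ be the first time at which $\Pi=n_T-B$. Put
\[
U(u)=n_T-\tilde\Pi(u\wedge u^*),\qquad\hat a=a .
\]
Then $U=u^*+B$.

\emph{Rule 2}, with a parameter $\beta'\in(\frac12,\beta)$. Let $u_0=T^{2-2\beta'}$ and $u_1=n_T/4$. Put
\begin{gather*}
\Xi(u)=\int_0^u1_{[u_0,u_1]}(r)\,\frac{n_T}r\,\tilde\Pi(dr),\\
U(u)=n_T+\big((\Xi(u)\wedge w)\vee(-w)\big),\qquad\hat a=U/T .
\end{gather*}

Under either rule $U$ is a stopping time of $\Pi$, and $u<U$ if and only if $u<U(u)$. Let $\hat y=y_{\hat a}$.

We define $A$ and $N$ by \eqref{eq:cox} with $\Lambda_t=\eta(z_t,y_{a_t})$, for the following levels $a_t\in\mathcal I$. For $t<T/2$, let $a_t=a$ under Rule 1 and $a_t=U(A_t\wedge\alpha_-t)/T$ under Rule 2. The latter is a Lipschitz ODE for $A$ between the times at which $A_t\wedge\alpha_-t$ reaches points of $\Pi$. On the second half of the horizon, the market repeatedly spreads its remaining budget over the remaining time. Put
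\begin{gather*}
T_j=\tfrac T2(1-\eps)^j,\qquad t_j=T-T_j,\qquad\Delta_j=t_{j+1}-t_j=\eps T_j,\\
a^j=\big(U(A_{t_j})-A_{t_j}\big)/T_j .
\end{gather*}
Let $\iota$ be the first $j\ge0$ with $a^j\notin\mathcal I$ or $T_j<1$. For $j<\iota$ let $a_t=a^j$ on $[t_j,t_{j+1})$. From $t_\iota$ on let $\Lambda=0$.

The rate actually played is $\Lambda'_t=\Lambda_t1_{\{A_t<U\}}$, which produces at most $\mathbf n$ crashes. We shall bound
\[
\Gamma=\E\int_0^TG^*(z_t,\Lambda'_t)\,dt-\E\big[T\bar G(\hat y)-\mathbf n\hat y\big].
\]
Let $\varrho=t_{\iota-1}$, with $\varrho=0$ if $\iota=0$. Then $A_\varrho<U$, so $\Lambda'=\Lambda$ before $\varrho$. For $t<\varrho$, Taylor's formula gives
\[
G^*(z_t,\Lambda_t)=G(z_t,y_{a_t})-y_{a_t}\Lambda_t\le G(z_t,\hat y)-\hat y\Lambda_t+\tfrac12k_+(y_{a_t}-\hat y)^2 .
\]
After $\varrho$ we use $G^*\le CQ_t$ and $G\ge0$. Note that $\hat y$ is independent of $z$ and that $\mathbf n=U+\tilde\Pi(U)$. By Lemma \ref{lem:erg}(a) and \eqref{eq:ya},
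\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma\le C&+\E[\hat y\,\tilde\Pi(U)]+\frac1{2\gamma_-^2}\,\E\int_0^\varrho k_+(a_t-\hat a)^2dt\\
&+C\,\E\Big[U-A_\varrho+\int_\varrho^TQ_t\,dt\Big].
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 2: The first half of the horizon.}
Under Rule 1, $\E[\hat y\,\tilde\Pi(U)]=0$ and $a_t=\hat a$ for $t<T/2$.

Under Rule 2, the cumulants of a compensated Poisson integral give
\begin{equation}\label{eq:Xi}
\E\big(\Xi(\infty)-\Xi(u)\big)^2\le\frac{n_T^2}{u\vee u_0},\qquad\|\Xi(\infty)-\Xi(u)\|_p\le\frac{C_pT}{\sqrt{u\vee u_0}} .
\end{equation}
In particular $\|\Xi(\infty)\|_p=O(T^{\beta'})$, so $\PP(|\Xi(\infty)|\le w/2)\to1$. Both $\hat y$ and $U>u_1$ are known at time $u_1$. Hence $\E[\hat y\,\tilde\Pi(U)]=\E[\hat y\,\tilde\Pi(u_1)]$. By the Mecke formula \cite[Theorem 4.1]{LP}, this is the integral over $r\in[0,u_1]$ of the expected change of $\hat y$ when a point at $r$ is added to $\Pi$.

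An added point never raises $\hat y$. For $r\in[u_0,u_1]$ it raises $\Xi(\infty)$ by $n_T/r\le w/2$. On $\{|\Xi(\infty)|\le w/2\}$ it therefore lowers $\hat y$ by at least $a/(\gamma_+r)$. Thus
\begin{equation}\label{eq:mecke}
\E[\hat y\,\tilde\Pi(U)]\le-\frac\alpha{\gamma_+}(2\beta'-1)\log T+o(\log T).
\end{equation}

For $t\le T/2$ we have $A_t\ge\int_0^t\eta(z_r,y_{\alpha-\eps})\,dr$. By Lemma \ref{lem:erg}(a), the event $\{A_t<\alpha_-t\}$ has probability $O((1+t)^{-p})$ for every $p$. Outside it, and for $t<T/2$,
\[
|a_t-\hat a|\le|\Xi(\infty)-\Xi(\alpha_-t)|/T .
\]
The right side is independent of $z$. So \eqref{eq:Xi} yields $\|a_t-\hat a\|_p=O((1+t)^{-1/2})$ and
\begin{equation}\label{eq:first}
\E\int_0^{T/2}k_+(a_t-\hat a)^2dt\le\frac{\gamma_+\alpha^2}{\alpha_-}(2\beta'-1)\log T+o(\log T).
\end{equation}

Under either rule, $|\Lambda_t-\eta(z_t,\hat y)|\le CQ_t|a_t-\hat a|$ for $t<T/2$. With Lemma \ref{lem:erg}(a), this gives $\|A_{T/2}-\hat aT/2\|_p=O(\sqrt T)$. We also have $\|U(A_{T/2})-\hat aT\|_p=O(\sqrt T)$. Under Rule 1 this is the Burkholder--Davis--Gundy inequality for $\tilde\Pi$ stopped at $u^*$. Under Rule 2 the difference is at most $2w$, and it vanishes unless $A_{T/2}<u_1\le\alpha_-T/2$. Consequently
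\begin{equation}\label{eq:start}
\|a^0-\hat a\|_p=O(T^{-1/2})\qquad\text{for every }p .
\end{equation}

\medskip\noindent\textbf{Step 3: The second half of the horizon.}
Consider indices $j$ with $T_j\ge1$. Let $I_j=I^f_{t_j,t_{j+1}}$ with $f=\eta(\cdot,y_{a^j})$, and put
\[
D_j=1_{\{\iota>j\}}T_{j+1}(a^{j+1}-a^j)=1_{\{\iota>j\}}\big[U(A_{t_{j+1}})-U(A_{t_j})-I_j\big].
\]
Let $\mathcal G_t$ be generated by $\F_t$ and the path of $N$ up to $t$.

Under Rule 2, $\iota>0$ implies $A_{T/2}\ge(\alpha-\eps)T-(\alpha+\eps)T/2>u_1$, so the forecast no longer moves. For the formulas below we put $B=\infty$ in this case. Under Rule 1,
\[
U(A_{t_{j+1}})-U(A_{t_j})=-\int_{t_j}^{t_{j+1}}1_{\{N_{t-}<n_T-B\}}\,(dN_t-dA_t).
\]
Given $\F_T\vee\mathcal G_{t_j}$, this increment is centred, so it is orthogonal to $I_j$. Its conditional variance is at most $A_{t_{j+1}}-A_{t_j}$. Its conditional $p$-th moment is at most $C_p(1+A_{t_{j+1}}-A_{t_j})^{p/2}$. If it is non-zero, then $T_ja^j=n_T-N_{t_j}>B$, and so $T_j>B/(2\alpha)$.

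Lemma \ref{lem:erg} and \eqref{eq:sig} now show that
\begin{gather*}
|\E[D_j|\mathcal G_{t_j}]|\le CQ_{t_j},\qquad\|D_j\|_p=O(\sqrt{T_j}),\\
\E D_j^2\le\big(\Sigma^2+\alpha1_{\{T_j>B/(2\alpha)\}}+C\sqrt\eps\big)\Delta_j+O(\sqrt{T_j}).
\end{gather*}
We have $a^{j\wedge\iota}-a^0=\sum_{i<j}D_i/T_{i+1}$. As the $T_i$ are geometric, Minkowski's inequality and \eqref{eq:start} give
\begin{equation}\label{eq:mom}
\|a^{j\wedge\iota}-\hat a\|_p=O(T_j^{-1/2}).
\end{equation}
The same sum is a martingale plus a term of $L^2$-norm $O(1/T_j)$. Moreover,
\[
\Delta_i/T_{i+1}^2=(1-\eps)^{-1}(1/T_{i+1}-1/T_i).
\]
Adding the variances of the martingale increments, we obtain
\[
\E(a^{j\wedge\iota}-\hat a)^2\le\frac{\Sigma^2+C\sqrt\eps}{T_j}+\frac{\alpha}{T_j\vee\frac B{3\alpha}}+O\big(T_j^{-3/2}+(TT_j)^{-1/2}\big).
\]
Given $\F_{t_j}$ and $\Pi$, the integral of $k_+$ over $[t_j,t_{j+1}]$ has mean at most $\gamma_+\Delta_j+CQ_{t_j}$. Summing over $j$ and using \eqref{eq:mom}, we find
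\begin{equation}\label{eq:second}
\E\int_{T/2}^{\varrho\vee T/2}k_+(a_t-\hat a)^2dt\le\gamma_+\Big[(\Sigma^2+C\sqrt\eps)\log T+\alpha\log^+\frac T{1+B}\Big]+O(1).
\end{equation}

It remains to bound the last term in \eqref{eq:Gamma}. Since $|\hat a-\alpha|\le\eps/2$, the estimate \eqref{eq:mom} gives $\PP(\iota=j)=O(T_j^{-4})$. For the final index, where $T_j<1$, this bound is trivial. On $\{\iota>j\}$ we have
\[
U-A_{t_j}=T_ja^j+\big(U-U(A_{t_j})\big).
\]
The bracket vanishes under Rule 2. Under Rule 1 its second moment given $\mathcal G_{t_j}$ is $(n_T-B-N_{t_j})^+\le T_ja^j$. So $U-A_{t_j}+\int_{t_j}^TQ_t\,dt$ has $L^2$-norm $O(T_j)$ on $\{\iota>j\}$. Also $\|U+\int_0^TQ_t\,dt\|_2=O(T)$. Applying the Cauchy--Schwarz inequality on $\{\iota=0\}$ and on each event $\{\iota=j+1\}$ yields
\begin{equation}\label{eq:exit}
\E\Big[U-A_\varrho+\int_\varrho^TQ_t\,dt\Big]=O\Big(\sum_{j:\,T_j\ge1}T_j^{-1}\Big)=O(1).
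\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion.}
We insert \eqref{eq:mecke}, \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:exit} into \eqref{eq:Gamma}. Under Rule 1,
\begin{equation}\label{eq:R1}
\Gamma\le\frac{\gamma_+}{2\gamma_-^2}\Big[(\Sigma^2+C\sqrt\eps)\log T+\alpha\log^+\frac T{1+B}\Big]+O(1).
\end{equation}
Under Rule 2,
\begin{equation}\label{eq:R2}
\frac{\Gamma}{\log T}\le\frac{\gamma_+(\Sigma^2+C\sqrt\eps)}{2\gamma_-^2}+(2\beta'-1)\Big(\frac{\gamma_+\alpha^2}{2\gamma_-^2\alpha_-}-\frac\alpha{\gamma_+}\Big)+o(1).
\end{equation}

For \eqref{eq:blind}, take Rule 1 with $B=n_T$. Then $U(u)\equiv n_T$, so $\Lambda'$ does not depend on $\Pi$ and belongs to $\mathcal K_{n_T}$ up to a null set. Also $\E\mathbf n=n_T$. By Corollary \ref{cor:num}(ii) and \eqref{eq:dual}, $V_{n_T}^{\rm bl}\le Tv(a)+\Gamma$. Now \eqref{eq:R1} gives the upper bound in \eqref{eq:blind}.

For \eqref{eq:window} we choose as follows.
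\begin{itemize}
\item If $\beta=0$, take Rule 1 with $B=0$. Then $\mathbf n=n_T$.
\item If $0<\beta\le\frac12$, take Rule 1 with $B=\lfloor T^{2\beta'}\rfloor$, where $0<\beta'<\beta$. Then $\mathbf n-n_T$ is a centred Poisson variable with variance $B$.
\item If $\beta>\frac12$, take Rule 2. Then $\mathbf n-n_T=(U-n_T)+\tilde\Pi(U)$.
\end{itemize}
In the last two cases $\|\mathbf n-n_T\|_p=O(T^{\beta'})$ for all $p$. Hence the event $\{|\mathbf n-n_T|>w/2\}$ has probability $O(T^{-2})$.

Let $\mathbf n'$ be the integer in the window nearest to $\mathbf n$. We also switch the rate $\Lambda'$ off when the number of crashes reaches the largest integer in the window. For $\beta=0$ these two modifications change nothing. Otherwise they matter only on the event just mentioned, so they change $\Gamma$ by $O(1)$. For each path of $\Pi$, the modified scenario lies in $\Theta_{\mathbf n'}$. Since $Tv(\mathbf n'/T)\ge T\bar G(\hat y)-\mathbf n'\hat y$, the bound \eqref{eq:rand} gives for every strategy
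\[
\min_{|n-n_T|<w}\{J_n(\pi)-Tv(n/T)\}\le\E\big[R_T^\pi-Tv(\mathbf n'/T)\big]\le\Gamma+O(1).
\]
We pass to the limit in \eqref{eq:R1} and \eqref{eq:R2}, and finally let $\beta'\uparrow\beta$. This proves the upper bound in \eqref{eq:window} and completes the proof of Theorem \ref{thm:main}.\qed

\begin{proof}[Proof of Corollary \ref{cor:turnpike}]
By \eqref{eq:cap} and Lemma \ref{lem:erg}(a), $J_{n_T}(\pi^M\wedge c_T)\ge Tv(a)-C$. The first claim follows from \eqref{eq:known}.

For the second claim, play $\Lambda'$ under Rule 1 with $B=0$, keeping $\delta$ and $\eps$ fixed. For $t<\varrho$, the function $\Phi_t-\Lambda_t\Upsilon$ is strongly concave with modulus $\sigma_t^2$. It attains its maximum $G^*(z_t,\Lambda_t)$ at $\pi_t^M\wedge c(y_{a_t})$. So \eqref{eq:rand} improves to
\[
J_{n_T}(\pi^T)\le Tv(a)+\Gamma-\frac12\,\E\int_0^\varrho\sigma_t^2\big(\pi_t^T-\pi_t^M\wedge c(y_{a_t})\big)^2dt .
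\]
By \eqref{eq:R1} and the hypothesis, the last expectation is $O(\log T)$. By \eqref{eq:mom}, also $\E\int_0^\varrho\sigma_t^2(c(y_{a_t})-c_T)^2dt=O(\log T)$. By \eqref{eq:exit}, the interval $[\varrho,T]$ contributes $O(1)$.
\end{proof}

\end{document}
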